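\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\uu}{{\bf u}}
\newcommand{\one}{{\bf 1}}

\title{Worst-case dependence on the matrix size of roundoff errors in the double exponential formula-based method for the matrix sign function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known roundoff error bound of the double exponential formula-based method for the matrix sign function contains the cube of the matrix size $n$, whereas experiments show much slower growth. We prove that cubic growth occurs in binary round-to-nearest arithmetic when the method uses unblocked Gaussian elimination with partial pivoting and column-oriented substitution. It occurs even for well-conditioned, nearly normal matrices with growth factor 1. For diagonalizable matrices with real eigenvalues and sufficiently small unit roundoff, we also determine the worst-case error up to an absolute constant, jointly in $n$, the growth factor and two condition numbers, over explicit parameter ranges. The same example shows that Wilkinson's cubic backward error bound for linear systems is attained up to a constant factor.
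\end{abstract}

\section{Introduction}
Let $A=X\Lambda X^{-1}\in\mathbb{R}^{n\times n}$, where $\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_n)$ and no $\lambda_j$ lies on the imaginary axis. The {\it matrix sign function} is obtained by replacing each $\lambda_j$ with the sign of its real part, and it satisfies \cite{Higham08}
\begin{equation}
{\rm sign}(A)=\frac{2}{\pi}\int_0^\infty Y(t)\,dt,\qquad Y(t)\equiv(t^2I+A^2)^{-1}A.
\label{eq:integral}
\end{equation}
The {\it DE-based method} of Nakaya and Tanaka \cite{Nakaya21} applies the double exponential (DE) formula \cite{Takahasi74} to this integral.

Miyashita, Kudo and Yamamoto \cite{MKY} analyzed its roundoff error. For real eigenvalues, their bound on the dominant part has the order
\begin{equation}
\uu\left(n^3\hat\rho_n\kappa_2(X)^3+n\,\kappa_2(X)^4\right)\|\Lambda\|_F^3\sum_{j=1}^n|\lambda_j|^{-3},
\label{eq:MKY}
\end{equation}
where $\uu$ is the unit roundoff and $\hat\rho_n$ is the growth factor of Gaussian elimination. Besides the explicit factor $n^3$, the part involving $\Lambda$ has order $n^{5/2}$ when $\kappa_2(\Lambda)$ is bounded. The error measured in \cite{MKY}, however, grew only like $n^{0.54}$. The authors traced the factor $n^3$ to the standard backward error bound for linear systems, expected it to be hard to reduce, and left its improvement open.

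This leads to a question on Gaussian elimination itself. By Wilkinson's theorem \cite{Wilkinson61}, \cite[Theorem 9.5]{Higham02}, the solution of $B{\bf y}={\bf b}$ computed with partial pivoting satisfies
\begin{equation}
(B+\Delta B)\hat{\bf y}={\bf b},\qquad \|\Delta B\|_\infty=O(n^3\hat\rho_n\uu)\|B\|_\infty.
\label{eq:Wilkinson}
\end{equation}
The familiar examples of instability \cite{HH89}, and recent ones such as those of Shah and Urschel \cite{Shah26}, make $\hat\rho_n$ large. The factor $n^3$ is usually regarded as an overestimate. Sharp bounds are known for a single sum \cite{Lange19}, and the constants in the componentwise bounds for the LU factorization have been improved \cite{Rump14}. Smaller powers of $n$ follow from probabilistic models of rounding \cite{HM19}. We know of no earlier example that attains the power $n^3$ in \eqref{eq:Wilkinson}.

In this paper, we construct such an example and make it work for the whole DE-based method. Suppose that the eigenvalues are real with $1\le|\lambda_j|\le r$, that $\kappa_2(X)\le\kappa$ and that $\hat\rho_n\le\rho$. For the implementation of Section 2, we show that the worst-case roundoff error in the Frobenius norm has the order
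\begin{equation}
\Phi\equiv\uu\,r^2\left(n^3\rho\,\kappa^3+n^{3/2}\kappa^4\right).
\label{eq:Phi}
\end{equation}
The upper bound needs $\Phi\le\kappa/20$ and at most $n^2$ sample points. The lower bound needs $n$, $\kappa$ and $r$ to exceed fixed constants, together with $\rho\le2^{n/112}$ and $\max(n^2\rho,r)\uu\le1$. It concerns the numbers actually produced by rounding to nearest, so no valid bound, a priori or a posteriori, can be smaller on our matrices. Thus the overall power $n^{11/2}$ in \eqref{eq:MKY} can be lowered to $n^3$ and no further.

Section 2 specifies the algorithm and the arithmetic. The upper bound is derived in Section 3. Section 4, the main part, gives the lower bounds and the application to \eqref{eq:Wilkinson}. Section 5 concludes, and two lemmas are proved in the Appendix.

\section{DE-based method in floating-point arithmetic}
With $\phi(x)=\exp(\frac{\pi}{2}\sinh x)$ and $M$ points $x_k$ of spacing $h$, the DE formula replaces \eqref{eq:integral} by
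\[
S=\sum_{k=1}^Mw_kY(t_k),\qquad t_k=\phi(x_k),\quad w_k=\frac{2}{\pi}h\phi'(x_k).
\]
From now on, $t_k$ and $w_k$ denote the stored values, which are positive floating-point numbers. We use only one further property of the rule, namely
\begin{equation}
|q(\lambda)-1|\le\frac1{10}\quad(1\le\lambda\le r),\qquad q(\lambda)\equiv\sum_{k=1}^M\frac{w_k\lambda}{t_k^2+\lambda^2}.
\label{eq:rule}
\end{equation}
This asks for one correct digit of the scalar sign function. We assume \eqref{eq:rule} and $\max(n,M)\uu\le1/100$ throughout.

The arithmetic is binary, with rounding to nearest and ties to even. Every operation is rounded separately, and there is no overflow or underflow. The method is implemented as follows.
\begin{enumerate}
\item Form $fl(A^2)$, accumulating each inner product in the order of increasing index.
\item For each $t=t_k$, form $\tilde B=fl(fl(A^2)+fl(t^2)I)$. Compute $\Pi\tilde B\simeq\hat L\hat U$ by unblocked Gaussian elimination with partial pivoting. No interchange is made if the diagonal element is a largest candidate.
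\item Solve $\tilde B\hat Y(t)\simeq A$ by column-oriented forward and back substitution. In particular, back substitution evaluates
\[
\hat y_i=(z_i-\hat u_{in}\hat y_n-\cdots-\hat u_{i,i+1}\hat y_{i+1})/\hat u_{ii}
\]
from left to right.
\item Compute $\hat S=fl(\sum_kw_k\hat Y(t_k))$, in any order.
\end{enumerate}
The total roundoff error is $E\equiv\hat S-S$. The growth factor $\hat\rho_n$ is the largest modulus of an element at any stage of the computed elimination, divided by $\max_{i,j}|\tilde b_{ij}|$.

We denote by $\mathcal{A}(n,\kappa,r,\rho)$ the set of $n\times n$ floating-point matrices $A=X\Lambda X^{-1}$ such that $\kappa_2(X)\le\kappa$, the eigenvalues are real with $1\le|\lambda_j|\le r$, and $\hat\rho_n\le\rho$ at every sample point.

Let $\gamma_l=l\uu/(1-l\uu)$. We use three standard results \cite[\S3.1, Theorems 8.5 and 9.3]{Higham02}.
\begin{itemize}
\item An inner product of length $l$ has error at most $\gamma_l|{\bf x}|^\top|{\bf y}|$.
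\item Substitution with a triangular matrix $T$ of order $l$ solves exactly a system with matrix $T+\Delta T$, where $|\Delta T|\le\gamma_l|T|$.
\item The computed factors satisfy $|\hat L\hat U-\Pi\tilde B|\le\gamma_n|\hat L||\hat U|$.
\end{itemize}
Rounding is monotone and commutes with multiplication by $\pm2^j$. Also, for a floating-point number $s$,
\begin{equation}
fl(s+\tau)=s\qquad\text{if }|\tau|\le\uu|s|/4.
\label{eq:absorb}
\end{equation}
This last effect is the well-known stagnation of recursive summation; see, for example, \cite{HM19}.

\section{Upper bound on the roundoff error}
\begin{Thm}
\label{thm:upper}
If $A\in\mathcal{A}(n,\kappa,r,\rho)$ and $\Phi\le\kappa/20$, then
\[
\|E\|_F\le45\,\Phi+2Mn\kappa\uu.
\]
\end{Thm}
As in \cite{MKY}, we separate the errors at the sample points from the error of the final summation. We save powers of $n$ by treating all the right-hand sides together.

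\subsection{Evaluation of $\hat Y(t)-Y(t)$}
Let $B=t^2I+A^2$. Diagonalization gives $\|A\|_2\le\kappa r$ and
\begin{equation}
\|B\|_2\le\kappa(t^2+r^2),\quad \|B^{-1}\|_2\le\frac{\kappa}{t^2+1},\quad
\|Y\|_2\le\kappa\min\left(1,\frac{r}{t^2+1}\right).
\label{eq:norms}
\end{equation}
By Lemma \ref{lem:sum}(a), the error in $fl(A^2)$ has Frobenius norm at most $2\gamma_n\sqrt n\,\kappa^2r^2$. Forming and adding the shift contributes at most $\sqrt n\,\uu(2.01t^2+1.03\kappa^2r^2)$. Hence
\begin{equation}
\|\tilde B-B\|_F\le4n^{3/2}\uu\kappa^2(t^2+r^2).
\label{eq:formB}
\end{equation}
If $\hat Z$ is the result of the forward substitution, then
\[
\Pi(A-\tilde B\hat Y)=(\Pi A-\hat L\hat Z)+\hat L(\hat Z-\hat U\hat Y)+(\hat L\hat U-\Pi\tilde B)\hat Y.
\]
Lemma \ref{lem:sum}(b) bounds the first two terms and gives $\|\hat Z\|_2\le1.05\|\hat U\|_F\|\hat Y\|_2$. Since $\|\hat L\|_F\le n$ and $\|\hat U\|_F\le n\rho\|\tilde B\|_2$, we obtain
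\[
\|A-\tilde B\hat Y\|_F\le10n\uu\|\hat L\|_F\|\hat U\|_F\|\hat Y\|_2\le10n^3\rho\uu\|\tilde B\|_2\|\hat Y\|_2.
\]
The assumption on $\Phi$ implies $10n^3\rho\uu\le1/2$, so
\[
\|A-B\hat Y\|_F\le\left(10n^3\rho\uu\|B\|_2+\tfrac32\|\tilde B-B\|_F\right)\|\hat Y\|_2.
\]
Multiplying by $\|B^{-1}\|_2$ and using \eqref{eq:norms} and \eqref{eq:formB}, we have
\[
\|\hat Y-Y\|_F\le\delta\|\hat Y\|_2,\qquad
\delta\equiv\frac{10\Phi}{\kappa}\cdot\frac{t^2+r^2}{r^2(t^2+1)}\le\frac12.
\]
The same estimates give $\|B^{-1}\|_2\|\hat L\hat U-\Pi B\|_2\le\delta$, so no pivot is zero and $\hat Y$ is well defined. Now $\|\hat Y\|_2\le2\|Y\|_2$, and therefore
\begin{equation}
\|\hat Y-Y\|_F\le20\Phi\left(\frac1{r^2}+\frac1{t^2+1}\right)\min\left(1,\frac r{t^2+1}\right)\le\frac{40\Phi}{t^2+1}.
\label{eq:nodeupper}
\end{equation}

\subsection{Total roundoff error}
From \eqref{eq:rule} and \eqref{eq:nodeupper},
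\[
\sum_kw_k\|\hat Y(t_k)-Y(t_k)\|_F\le44\Phi,\qquad
\sum_kw_k\|Y(t_k)\|_F\le\kappa\sum_jq(|\lambda_j|)\le1.1n\kappa.
\]
Step 4 therefore adds an error of at most $\gamma_M(1.1n\kappa+44\Phi)$. This proves Theorem \ref{thm:upper}.

\section{Lower bounds on the roundoff error}
\begin{Thm}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
\[
n\ge3584,\quad \kappa\ge5,\quad 8\le r\le1/\uu,\quad 1\le\rho\le2^{n/112},\quad n^2\rho\uu\le1.
\]
Then there are matrices $A_1\in\mathcal{A}(n,\kappa,r,\rho)$ and $A_2\in\mathcal{A}(n,\kappa,r,1)$, independent of the quadrature rule, such that
\begin{align*}
\|E\|_2&\ge c\,\uu\,n^3\rho\,\kappa^3r^2&&\text{for }A=A_1,\\
\|E\|_F&\ge c\,\uu\,n^{3/2}\kappa^4r^2&&\text{for }A=A_2.
\end{align*}
Both bounds also hold with $\hat S-{\rm sign}(A)$ in place of $E$.
\end{Thm}

The three factors $n$ in the first bound arise as follows. In many rows of the back substitution, order $n$ small terms are lost by stagnation. A bidiagonal block of $\hat U$ then adds up the losses of order $n$ rows. Finally, the errors have the same sign throughout a block of order $n$, whose norm is thus of order $n$ times the size of its elements.

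The difficulty is that this needs large dense blocks and an ill-conditioned block in $\hat U$ for a whole interval of shifts. At the same time, the conditioning of $A$ and the growth factor at every shift must stay under control. We achieve this by making the elimination choose its pivots from an off-diagonal block, which the shift does not touch.

\subsection{Construction of $A_1$}
We may assume that $\rho=2^\nu$ with an integer $\nu\ge0$. Let $m$, $\alpha$ and $\beta$ be the largest powers of two not exceeding $n/14$, $\kappa/16$ and $r$, respectively; $\alpha$ may be less than 1. Then
\begin{equation}
m\ge256,\qquad \nu\le m/4,\qquad m^2\rho\uu\le1/100,\qquad 8\le\beta\le1/\uu.
\label{eq:param}
\end{equation}

Put $a=2m+4\nu$. Divide $1,\ldots,a$ into consecutive {\it layers}: first $m/2$ layers of size 2, then $\nu$ layers of size 4, and then $m/2$ layers of size 2. Define $K\in\mathbb{R}^{a\times a}$ by $K_{ij}=1/2$ if $i$ lies in the layer immediately after that of $j$, and $K_{ij}=0$ otherwise.

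The vector $(I-K)^{-1}{\bf e}_l$ agrees with ${\bf e}_l$ up to and including the layer of $l$, and it equals $1/2$ on the next layer. From there on it is constant on each layer. The constant is kept after a layer of size 2 and doubled after a layer of size 4. In particular,
\begin{equation}
\text{for }l\le m,\text{ the last $m$ elements of }(I-K)^{-1}{\bf e}_l\text{ equal }\rho/2.
\label{eq:chain}
\end{equation}

Let $\one\in\mathbb{R}^m$ be the vector of ones, $J=\one\one^\top$ and $\epsilon=m\rho\uu/16$. Let $G$ consist of the first $m$ columns of $I_a$. Let $C\in\mathbb{R}^{m\times a}$ have the elements $C_{i,a-m+i}=(-1)^i/2$ and zeros elsewhere. Let $V\in\mathbb{R}^{m\times m}$ be bidiagonal, with $1$ on the diagonal and $-1$ on the superdiagonal, so that $V^{-1}$ is the upper triangular matrix of ones. Set
\[
W=\begin{pmatrix}I-K&0\\-C&V\end{pmatrix},\quad
F=\begin{pmatrix}0&-G&0&G\\J/m&0&-J/m&0\end{pmatrix},\quad
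H=\begin{pmatrix}\epsilon J\\I_m\\\epsilon J\\I_m\end{pmatrix}.
\]
Note that $FH=0$. With $R=(0\ \ I_m)\in\mathbb{R}^{m\times(a+m)}$, define
\begin{equation}
A_1=\begin{pmatrix}
3I&\alpha R&0&0&0\\
0&I&0&0&0\\
0&(16/\beta)W&(\beta-1)I&\alpha\beta F&0\\
0&0&0&I&\alpha H\\
0&0&0&0&-I
\end{pmatrix}.
\label{eq:A1}
\end{equation}
The block sizes are $m$, $a+m$, $a+m$, $4m$ and $m$. We call the four groups of $m$ indices in block 4 its {\it quarters}.

Name the indices of block 2 as $P_1,\ldots,P_a,P'_1,\ldots,P'_m$ and those of block 3 as $Q_1,\ldots,Q_a,Q'_1,\ldots,Q'_m$. In the matrix given to the algorithm, the rows and columns of block 3 are permuted into the order
\begin{equation}
Q'_1,\ldots,Q'_m,Q_a,\ldots,Q_1.
\label{eq:order}
\end{equation}
We display matrices in the unpermuted form, and rows keep their names under interchanges.

The order of \eqref{eq:A1} is at most $14m\le n$. We bring it to $n$ by a direct sum with an identity matrix. This affects none of the computations below.

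We next apply Lemma \ref{lem:eig}. The absolute row and column sums of $W$ are at most 3, so $\|W\|_2\le3$. Also, $\|F\|_2=\sqrt2$ and $\|H\|_2\le3/2$. The four nonzero blocks of the matrix $Z$ in that lemma thus have norms at most $\alpha/2$, $64/\beta^2$, $4\sqrt2\alpha/3$ and $3\alpha/4$. Hence
\begin{equation}
\|Z\|_2^2\le5\alpha^2+(64/\beta^2)^2\le5\kappa^2/256+1\le(\kappa/4)^2.
\label{eq:Z}
\end{equation}
The choice $s=\kappa/4$ in the lemma gives $\kappa_2(X)\le\kappa$. The eigenvalues are $\pm1$, $3$ and $\beta-1$. The lemma also shows that the $(1,5)$ blocks of $S$ and ${\rm sign}(A_1)$ are zero.

\subsection{Evaluation of the LU factors}
Every nonzero off-diagonal element of $A_1$ is a power of two up to sign. In the $(3,5)$ block of $A_1^2$, the nonzero terms of an inner product are either two opposite numbers, or $m$ equal powers of two followed by their negatives. These sums are exact. The other off-diagonal elements of the square have the form $\lambda_ia_{ij}+a_{ij}\lambda_j$ with $\lambda_i+\lambda_j\in\{0,4,\beta\}$ whenever $a_{ij}\ne0$, and are exact as well. So, with $\sigma=\alpha\beta^2$,
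\begin{equation}
\tilde B=\begin{pmatrix}
d_3I&4\alpha R&0&0&0\\
0&d_1I&0&0&0\\
0&16W&d_2I&\sigma F&0\\
0&0&0&d_1I&0\\
0&0&0&0&d_1I
\end{pmatrix}.
\label{eq:B1}
\end{equation}
Here $d_1$, $d_2$ and $d_3$ are the computed values of $t^2+1$, $t^2+(\beta-1)^2$ and $t^2+9$. The columns of block 1 need no elimination.

Suppose first that $d_1\ge16$. The pivots in block 2 are then diagonal, and their rows contain no other nonzero element. The remaining matrix is unchanged and upper triangular, so $\hat\rho_n=1$. For a right-hand side from block column 5 of $A_1$, the computed solution is zero in block 2 and hence in block 1. Thus
\begin{equation}
\hat Y(t)_{15}=0\qquad\text{if }d_1\ge16.
\label{eq:larget}
\end{equation}

For the rest of this subsection and the next, let $d_1<16$. Put $\mu=d_1/16<1$ and $\theta=fl(\mu d_2)$. The elimination has three stages.
\begin{itemize}
\item[(i)] In column $P_j$, the candidates are $d_1$ in row $P_j$, $16$ in row $Q_j$, and some elements $\pm8$. The pivot row is $Q_j$. We add $K_{ij}$ times this row to $Q_i$, $C_{ij}$ times it to $Q'_i$, and $-\mu$ times it to $P_j$. The pivot row vanishes in the later columns of block 2, so these do not change.
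\item[(ii)] In column $P'_j$, the candidates are $16$ in row $Q'_j$ and $d_1$ in rows $P'_1,\ldots,P'_j$. The pivot row is $Q'_j$, and we add $-\mu$ times it to $P'_1,\ldots,P'_j$. For $j<m$, this puts exactly $d_1$ into column $P'_{j+1}$ of these rows, which proves the description by induction. It also puts $-\theta$ into their column $Q'_j$.
\item[(iii)] Within block 3, the row $P_j$ can now be nonzero only in columns $Q_1,\ldots,Q_j$, and it has $-\theta$ in column $Q_j$. The rows $P'_i$ and columns $Q'_j$ form the matrix $-\theta V^{-1}$. By the ordering \eqref{eq:order}, each remaining column has exactly one nonzero candidate when it is reached. No further element changes.
\end{itemize}

Consider the columns of block 4. In the second and fourth quarters, stage (i) computes $\mp\sigma(I-K)^{-1}G$ in the rows $Q_j$. This is exact, because each partial sum consists of at most four equal powers of two. By \eqref{eq:chain}, the rows of $\hat U$ restricted to block 4 are
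\begin{equation}
\begin{array}{rl}
Q_j:&\sigma\,(0,\ -{\bf c}_j^\top,\ 0,\ {\bf c}_j^\top),\\[2pt]
P_j:&-\mu\sigma\,(0,\ -{\bf c}_j^\top,\ 0,\ {\bf c}_j^\top),\\[2pt]
Q'_i:&\sigma\,(\one^\top/m,\ -\zeta_i\one^\top,\ -\one^\top/m,\ \zeta_i\one^\top),\\[2pt]
P'_i:&-\mu\sigma\,(b_i\one^\top,\ -\zeta'_i\one^\top,\ -b_i\one^\top,\ \zeta'_i\one^\top).
\end{array}
\label{eq:Urows}
\end{equation}
Here ${\bf c}_j^\top$ is the $j$th row of $(I-K)^{-1}G$, and $\zeta_i=(-1)^i\rho/4$. The alternating sums $\zeta'_i=\sum_{j\ge i}\zeta_j\in\{0,\pm\rho/4\}$ involve no rounding. The number $\mu\sigma b_i$ is a computed sum of at most $m$ copies of $\mu\sigma/m$, so $0\le b_i\le2$. By monotonicity of rounding, this sum and its partial sums are also at most $\sigma$. Thus no element of block column 4 ever exceeds $\rho\sigma$ in modulus.

To bound the growth factor, it remains to examine a column $Q_l$. Its only nonzero element is initially $d_2$, in row $Q_l$. Stage (i) produces $d_2/2$ on the next layer and equal values on each later layer. The value is kept exactly after a layer of size 2, and is multiplied by at most $2(1+\uu)^2$ after a layer of size 4. Since $(1+\uu)^{2\nu}\le2$, the elements in rows $Q_j$, $P_j$ and $Q'_i$ are at most $\rho d_2$ in modulus.

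Let $x_1,\ldots,x_m$ be the resulting elements in rows $Q_{a-m+1},\ldots,Q_a$. Either they are all equal, or their nonzero members are a single $d_2$ followed by a consecutive run of $d_2/2$. In stage (ii), row $P'_i$ accumulates the terms $(-1)^{j+1}fl(\mu x_j/2)$ for $j=i,\ldots,m$. Their exact partial sums have modulus at most $3\rho d_2/4$. The summation error is at most $\gamma_mm\rho d_2/2\le\rho d_2/4$.

Since $16$, $d_2$ and $\sigma$ are elements of $\tilde B$, we conclude that $\hat\rho_n\le\rho$ for every $t$. Hence $A_1\in\mathcal{A}(n,\kappa,r,\rho)$.

\subsection{Evaluation of the computed solution}
We take the right-hand side $(0;0;0;\alpha H{\bf x};-{\bf x})$, where semicolons denote vertical stacking, and treat two cases together.
\begin{itemize}
\item[(A)] ${\bf x}={\bf e}_j$. This gives the $j$th column of block column 5 of $A_1$.
\item[(B)] ${\bf x}=\one$ and $t=0$. This case is needed only for Corollary \ref{cor:Wilkinson}.
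\end{itemize}
Put
\[
\ell=\|{\bf x}\|_1,\qquad \xi=fl(1/d_1),\qquad \eta=\rho\sigma\alpha\xi\ell/4,\qquad \tau=\uu\eta/4.
\]
The interchanges and the forward substitution leave the right-hand side unchanged. Block 5 of the solution does not enter the other equations. Block 4 is computed as
\[
\alpha\xi H{\bf x}=\alpha\xi\,(\epsilon\ell\one;\ {\bf x};\ \epsilon\ell\one;\ {\bf x}).
\]

In each row of \eqref{eq:Urows}, the running sum starts from zero and passes through the quarters in the order $4,3,2,1$. In case (A), quarters 4 and 2 each supply at most one nonzero term. In case (B), we have $\xi=1$ and $\mu=1/16$. The terms from these quarters are then $0$, $\pm1$ or $\pm2$ times a power of two that depends only on the row, and they are added exactly.

{\it Rows $P_j$.} The contributions of quarters 4 and 2 cancel exactly. These rows thus give a homogeneous triangular system for the unknowns $Q_1,\ldots,Q_a$, which are computed as zero.

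{\it Rows $Q'_i$, block 4.} After quarter 4, the running sum is $\pm\eta$. Quarter 3 adds $m$ terms equal to $\sigma\alpha\xi\epsilon\ell/m=\tau$, and all of them are lost by \eqref{eq:absorb}. Quarter 2 returns the sum to zero. Quarter 1 then subtracts $m$ copies of $\tau$. The result is a number $-g$, independent of $i$, with
\begin{equation}
|g-m\tau|\le\gamma_mm\tau.
\label{eq:g}
\end{equation}

{\it Rows $P'_i$.} We must check that the errors in these rows cannot cancel the effect of $g$. Let $s_i$ be the running sum after block 4. The corresponding exact inner product is zero by \eqref{eq:Urows}. The moduli of its terms add up to at most $2\mu\eta+4\mu m^2\tau\le2.01\mu\eta$. Hence
\[
|s_i|\le2.01\gamma_{4m}\mu\eta\le33\mu g.
\]
Let ${\bf v}$ be the vector of computed unknowns $Q'_1,\ldots,Q'_m$. The rest of the substitution in these rows gives
\[
-\theta(V^{-1}+\Delta){\bf v}={\bf s},\qquad\|\Delta\|_\infty\le m\gamma_m.
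\]
We have $\|{\bf v}\|_\infty\le2\|V^{-1}{\bf v}\|_\infty$, $2m\gamma_m\le0.021$ and $\theta\ge(1-\uu)\mu d_2$. It follows that
\begin{equation}
d_2\|V^{-1}{\bf v}\|_\infty\le34g,\qquad d_2\|{\bf v}\|_\infty\le68g.
\label{eq:v}
\end{equation}

{\it Rows $Q'_i$, remaining terms.} Let $y_i$ be the computed unknown $P'_i$, and put $y_{m+1}=0$. Then
\[
16y_i=fl\bigl(fl(-g-fl(d_2v_i))+16y_{i+1}\bigr).
\]
So $-16y_i$ is a computed value of $\sum_{j\ge i}(g+d_2v_j)$, in which each term undergoes at most $m+2$ roundings. The error of this evaluation is at most $69mg\gamma_{m+2}\le g$. Since $\sum_{j\ge i}v_j=(V^{-1}{\bf v})_i$, \eqref{eq:v} gives
\[
-16y_i\ge(m-i+1-35)g.
\]
For $i\le m/2$, the right-hand side is at least $mg/3$, because $m\ge256$. With \eqref{eq:g}, we arrive at
\begin{equation}
-y_i\ge\frac{m^2\tau}{50}=\frac{\uu\,m^2\rho\,\alpha^2\beta^2\xi\ell}{800}\qquad(1\le i\le m/2).
\label{eq:y}
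\end{equation}
Finally, the $i$th unknown of block 1 is $fl(-4\alpha y_i/d_3)$. Case (A) therefore yields
\begin{equation}
(\hat Y(t)_{15})_{ij}\ge\frac{\uu\,m^2\rho\,\alpha^3\beta^2}{201(t^2+1)(t^2+9)}\qquad(1\le i\le m/2,\ 1\le j\le m).
\label{eq:Y15}
\end{equation}

\subsection{Evaluation of $E$ for $A_1$}
By partial fractions and \eqref{eq:rule},
\begin{equation}
\sum_{t_k^2\le14}\frac{w_k}{(t_k^2+1)(t_k^2+9)}\ge\frac{q(1)}8-\frac{q(3)}{24}-\frac{q(1)}{23}\ge\frac1{40}.
\label{eq:mass}
\end{equation}
All sample points in this sum have $d_1<16$. By \eqref{eq:larget} and \eqref{eq:Y15}, the elements under consideration are nonnegative at every sample point. Their weighted sums thus lose at most a factor $(1-\uu)^M\ge0.99$ in Step 4.

So $\hat S_{15}$ contains an $(m/2)\times m$ submatrix whose elements are all at least $\uu m^2\rho\alpha^3\beta^2/8200$. Its 2-norm is at least $m/\sqrt2$ times this number. Since $S_{15}={\rm sign}(A_1)_{15}=0$, we obtain
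\begin{equation}
\min\left(\|E\|_2,\ \|\hat S-{\rm sign}(A_1)\|_2\right)\ge\frac{\uu\,m^3\rho\,\alpha^3\beta^2}{12000}.
\label{eq:lower1}
\end{equation}
As $m>n/28$, $\alpha>\kappa/32$ and $\beta>r/2$, the first part of Theorem \ref{thm:lower} follows.

The derivation of \eqref{eq:lower1} holds for every power of two $\alpha$. For example, take $\alpha=1/64$, $\beta=64$ and $\rho=1$. The first inequality of \eqref{eq:Z} and Lemma \ref{lem:eig} with $s=1$ then give
\[
\kappa_2(X)\le1.1,\qquad\kappa_2(\Lambda)=63,\qquad\hat\rho_n=1,
\]
while the error is still at least a constant times $n^3\uu$.

\subsection{Construction of $A_2$ and evaluation of its error}
The second example moves the stagnation into the formation of $A^2$. Keep $m$, $\alpha$ and $\beta$, and now let $\epsilon=m\uu/16$. Using $m\times m$ blocks, define
\begin{align*}
F_0&=(0,\,-I,\,0,\,I),&F_1&=(J/m,\,0,\,-J/m,\,0),\\
H_0&=(0;\,I;\,0;\,I),&H_1&=(\epsilon J;\,0;\,\epsilon J;\,0).
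\end{align*}
Let $A_2$ be block upper bidiagonal, with diagonal blocks $3I_m$, $I_{3m}$, $(\beta-1)I_{4m}$, $I_{3m}$, $-I_m$ and superdiagonal blocks
\begin{align*}
N_{12}&=\alpha\,(I,\,-I,\,-I),&N_{23}&=\alpha\beta\,(F_0+F_1;\,F_0;\,F_1),\\
N_{34}&=\alpha\beta\,(H_0+H_1,\,H_0,\,H_1),&N_{45}&=\alpha\,(I;\,-I;\,-I).
\end{align*}
We again pad it to order $n$.

All products $F_iH_j$ vanish, and so do the products of consecutive superdiagonal blocks. Thus Lemma \ref{lem:eig} applies. The nonzero blocks of $Z$ lie in distinct block rows and columns, and each has norm at most $\frac43\cdot\sqrt3\cdot\frac32\alpha<4\alpha$. Hence $\|Z\|_2\le\kappa/4$ and $\kappa_2(X)\le\kappa$. Since $\tilde B$ is upper triangular, $\hat\rho_n=1$.

Consider a diagonal element of $fl((F_0+F_1)(H_0+H_1))$. The first quarter gives exactly $\epsilon$. The second gives $\epsilon-1$, which is a floating-point number because $\epsilon$ is a multiple of $\uu$ and $\epsilon\le1/2$. The $m$ terms $-\uu/16$ of the third quarter are lost by \eqref{eq:absorb}. The fourth adds 1, so the result is $\epsilon$ instead of 0.

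Every other element of $fl(N_{23}N_{34})$ has nonzero terms only in the odd quarters or only in the even quarters, and is exactly zero. The products $N_{12}N_{23}$ and $N_{34}N_{45}$ are also computed as zero, since the nonzero terms of any element are two opposite numbers.

Therefore, $\tilde B$ has the same diagonal values as \eqref{eq:B1}, and its only nonzero off-diagonal blocks are
\[
\tilde B_{12}=4N_{12},\quad\tilde B_{23}=\beta N_{23},\quad\tilde B_{34}=\beta N_{34},\quad
\tilde B_{24}=\epsilon\alpha^2\beta^2\,{\rm diag}(I_m,0,0).
\]
Take the $j$th column of block column 5 of $A_2$ as the right-hand side. For every $t$, back substitution gives the blocks
\[
\hat{\bf y}_4=\alpha\xi({\bf e}_j;-{\bf e}_j;-{\bf e}_j),\quad\hat{\bf y}_3=0,\quad
\hat{\bf y}_2=-(\omega{\bf e}_j;0;0),\quad\hat{\bf y}_1=fl(4\alpha\omega/d_3){\bf e}_j,
\]
where $\xi=fl(1/d_1)$ and $\omega=fl(\epsilon\alpha^3\beta^2\xi/d_1)$. Hence each diagonal element of $\hat Y(t)_{15}$ is at least
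\[
\frac{3\epsilon\alpha^4\beta^2}{(t^2+1)^2(t^2+9)}.
\]
We use \eqref{eq:mass}, in which $t_k^2+1\le15$, and sum as before to obtain
\[
\|\hat S_{15}\|_F\ge\frac{\uu\,m^{3/2}\alpha^4\beta^2}{3300}.
\]
Since $S_{15}={\rm sign}(A_2)_{15}=0$ by Lemma \ref{lem:eig}, the proof of Theorem \ref{thm:lower} is complete.

\subsection{Worst-case roundoff error}
If $M\le n^2$, the last term in Theorem \ref{thm:upper} is at most $2\Phi$. Combining the two theorems gives the following result.

\begin{Cor}
\label{cor:sharp}
Under the assumptions of Theorem \ref{thm:lower}, suppose also that $\Phi\le\kappa/20$ and $M\le n^2$. Then
\[
\frac c2\,\Phi\le\sup_{A\in\mathcal{A}(n,\kappa,r,\rho)}\|E\|_F\le47\,\Phi.
\]
\end{Cor}

Case (B) above shows that \eqref{eq:Wilkinson} is sharp.

\begin{Cor}
\label{cor:Wilkinson}
There is an absolute constant $c'>0$ with the following property. Let $n\ge3584$, and let $\rho\ge1$ be a power of two with $\rho\le2^{n/112}$ and $n^2\rho\uu\le1$. Then there is a floating-point system $B{\bf y}={\bf b}$ of order $n$ with $\kappa_\infty(B)\le900$ for which the elimination and substitution of Section 2 give $\rho/2\le\hat\rho_n\le\rho$ and
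\[
\|\hat{\bf y}-{\bf y}\|_\infty\ge c'n^3\rho\uu\,\|{\bf y}\|_\infty.
\]
Moreover, every $\Delta B$ with $(B+\Delta B)\hat{\bf y}={\bf b}$ satisfies
\[
\|\Delta B\|_\infty\ge c'\min(1,n^3\rho\uu)\,\|B\|_\infty.
\]
\end{Cor}
\begin{proof}
Let $B$ be the matrix \eqref{eq:B1}, ordered and padded as before, with $t=0$, $\alpha=1$ and $\beta=8$. Then $d_1=1$, $d_2=49$, $d_3=9$ and $\sigma=64$. The block form gives
\[
\|B\|_\infty\le48+49+128=225,\qquad\|B^{-1}\|_\infty\le(48+1+128)/49<4.
\]
The largest modulus of an element of $B$ is $\sigma$, and $\hat U$ contains $\rho\sigma/2$ by \eqref{eq:chain} and \eqref{eq:Urows}. So $\hat\rho_n\ge\rho/2$.

Take ${\bf b}=(0;0;0;H\one;-\one)$, padded with zeros. Since $FH=0$, the exact solution is ${\bf y}={\bf b}$, and $\|{\bf y}\|_\infty=1$. By \eqref{eq:y} with $\ell=m$,
\[
e\equiv\|\hat{\bf y}-{\bf y}\|_\infty\ge0.08\,m^3\rho\uu.
\]
Finally, $\hat{\bf y}-{\bf y}=-B^{-1}\Delta B\hat{\bf y}$ implies $e\le4\|\Delta B\|_\infty(1+e)$. Hence $\|\Delta B\|_\infty/\|B\|_\infty\ge\min(1,e)/1800$.
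\end{proof}

\section{Conclusion}
For diagonalizable matrices with real eigenvalues, and under the assumptions of Corollary \ref{cor:sharp}, the worst-case roundoff error of the DE-based method has the order \eqref{eq:Phi}. Its cubic dependence on $n$ needs neither ill-conditioning nor element growth, and the same is true of Wilkinson's bound.

These results concern exponents and do not describe typical matrices. We have not optimized the constants, and $c$ and $c'$ are very small. In double precision with $\rho=1$, Theorem \ref{thm:lower} applies up to $n=9\times10^7$, whereas the condition $\Phi\le\kappa/20$ limits Corollary \ref{cor:sharp} to $n$ of a few thousand. The lower bounds also use the order of operations fixed in Section 2. We have not determined the sharp order for blocked or pairwise summation, for nonreal eigenvalues, or for the partial fraction variant suggested in \cite{MKY}.

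\section*{Appendix A}
The first lemma is a matrix form of the classical estimate of a summation error by the partial sums \cite[\S4.2]{Higham02}.

\begin{Lem}
\label{lem:sum}
Let $n\uu\le1/100$, and let $Z$, $F$, $G$ and $T$ be $n\times n$ floating-point matrices.

{\rm(a)} Suppose that $Z-FG$ is computed by subtracting from $Z$ the $n$ outer products of the columns of $F$ and the rows of $G$, one after another in any fixed order. Then the error has Frobenius norm at most $\gamma_n(\|Z\|_F+2\|F\|_F\|G\|_2)$.

{\rm(b)} If $T$ is nonsingular and triangular, and $\hat Y$ is computed from $TY=Z$ by column-oriented substitution, then $\|Z-T\hat Y\|_F\le4.1n\uu\|T\|_F\|\hat Y\|_2$.
\end{Lem}
\begin{proof}
(a) Let ${\bf f}_l{\bf g}_l^\top$ be the $l$th outer product, $S_l$ the exact partial result and $D_l$ the error after $l$ steps. Then $D_0=0$ and
\[
|D_l|\le(1+\uu)\left(|D_{l-1}|+\uu|{\bf f}_l||{\bf g}_l|^\top\right)+\uu|S_l|.
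\]
Any sum of a subset of the outer products has Frobenius norm at most $\|F\|_F\|G\|_2$. Hence
\[
\|D_l\|_F\le(1+\uu)\left\{\|D_{l-1}\|_F+\uu(\|Z\|_F+2\|F\|_F\|G\|_2)\right\}.
\]
The claim follows from $n\uu(1+\uu)^n\le\gamma_n$.

(b) The numerators in the substitution are computed as in (a), with $F$ the strictly triangular part of $T$ and $G=\hat Y$. The divisions add at most $\uu\|T\|_F\|\hat Y\|_2$ to the norm of the residual $R=Z-T\hat Y$. Since $\|Z\|_F\le\|T\|_F\|\hat Y\|_2+\|R\|_F$, we obtain
\[
\|R\|_F\le\gamma_n\left(4\|T\|_F\|\hat Y\|_2+\|R\|_F\right).
\]
It remains to note that $4\gamma_n/(1-\gamma_n)\le4.1n\uu$.
\end{proof}

\begin{Lem}
\label{lem:eig}
Let $A=\Lambda+N$ be a block matrix, where $\Lambda$ is block diagonal with blocks $\lambda_iI$. Assume that $N_{ij}=0$ whenever $\lambda_i=\lambda_j$, and that $N_{ij}N_{jl}=0$ for all $i,j,l$. Put $Z_{ij}=N_{ij}/(\lambda_j-\lambda_i)$ if $\lambda_i\ne\lambda_j$, and $Z_{ij}=0$ otherwise. Then, for every $s\ge1$, there is an $X$ with
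\[
A=X\Lambda X^{-1},\qquad\kappa_2(X)\le(s+\|Z\|_2)^2/s.
\]
Moreover, if $i\ne j$ and $N_{ij}=0$, then $f(A)_{ij}=0$ for every function $f$ defined on the spectrum.
\end{Lem}
\begin{proof}
We have $Z\Lambda-\Lambda Z=N$ and $NZ=Z^2=Zf(\Lambda)Z=0$. Thus $A(I+Z)=(I+Z)\Lambda$ and $(I+Z)^{-1}=I-Z$. Consequently,
\[
f(A)=f(\Lambda)+Zf(\Lambda)-f(\Lambda)Z,
\]
which proves the last statement.

Let $P$ be the block diagonal matrix whose $j$th block is the orthogonal projector onto the sum over $l$ of the ranges of $N_{jl}$. Then $PZ=Z$ and $ZP=0$. The matrix $D=sP+(I-P)$ commutes with $\Lambda$, so $X=(I+Z)D=D+Z$ diagonalizes $A$. Its inverse is $D^{-1}(I-Z)=D^{-1}-Z/s$. Hence $\|X\|_2\le s+\|Z\|_2$ and $\|X^{-1}\|_2\le1+\|Z\|_2/s$.
\end{proof}

\end{document}
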